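\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{\bf How much risk can ambiguity aversion support in time-consistent mean-variance-skewness portfolio selection?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper studies the robust mean-variance-skewness model of Kang, Huang, Hu and Yang in a Black--Scholes market with nonnegative interest. We let the ambiguity preference function range over all continuous homothetic choices and ask which strategies proportional to wealth can be equilibria. Without skewness preference, the long-run average long position is at most one half of the Kelly portfolio, whatever the risk aversion $\gamma_0$. At zero interest this bound is sharp, although the ambiguity-neutral position tends to zero with the horizon. At zero or small interest, any skewness preference $\phi_0>0$ removes the bound: outside a fixed terminal window, every positive continuous path of Kelly fractions is the unique proportional equilibrium for some ambiguity preference function. For $\phi_0>0$, this holds at all nonnegative interest rates if and only if $16\phi_0\ge\gamma_0^2$. Finally, for the function used by Kang et al., we obtain a parametric closed-form solution when interest and skewness preference vanish. The long-horizon Kelly fraction is zero for ambiguity aversion $\xi<8$, jumps to $1/9$ at $\xi=8$, and increases to $1/2$ as $\xi\to\infty$.
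\end{abstract}

\section{Introduction}
Under the mean-variance criterion of Markowitz \cite{Markowitz}, a trading plan that is optimal today is in general no longer optimal tomorrow. Following Strotz \cite{Strotz}, one may treat the investor's successive selves as players and look for an equilibrium. Basak and Chabakauri \cite{BC} do so for constant risk aversion. Bj\"ork et al.\ \cite{BMZ} take risk aversion inversely proportional to wealth and obtain a strategy proportional to wealth. Mu et al.\ \cite{Mu} add a wealth-dependent preference for skewness.

An investor who distrusts her model can be described by letting ``nature'' distort the probability measure at an entropic cost \cite{AHS}. Maenhout \cite{Maenhout} scales this cost by an ambiguity preference function $\Phi$ that keeps the problem homothetic. For power utility, ambiguity aversion then adds to risk aversion, so the robust position is smaller than the ambiguity-neutral one. Zeng et al.\ \cite{Zeng} and Pun \cite{Pun} bring such penalties into time-inconsistent problems, and Kang et al.\ \cite{Kang} extend Pun's framework to the mean-variance-skewness criterion. Their general model allows any positive $\Phi$. They solve it for one choice, taken from \cite{Pun}, and find numerically that a larger ambiguity aversion parameter lowers the risky position.

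In other models this direction is known not to be automatic. Gollier \cite{Gollier} shows that smooth ambiguity aversion can raise demand in a static problem. In a continuous-time equilibrium model with smooth ambiguity and learning, Guan et al.\ \cite{Guan} prove that it lowers demand when the expected-utility problem is well posed, and give a numerical reversal otherwise. Han et al.\ \cite{Han} observe that ambiguity aversion does not simply add to risk aversion in time-inconsistent linear-quadratic problems. We know of no result that determines how large a position ambiguity aversion can support in the models of \cite{Pun,Kang}. This is an inverse question, in the spirit of He and Huang \cite{HH}, who ask which policies are optimal for some utility function.

We study it for constant market coefficients, nonnegative interest, continuous homothetic $\Phi$, and equilibria proportional to wealth. Positions are measured as fractions of the Kelly (growth-optimal) portfolio. There are three contributions.

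First, without skewness preference we prove a bound valid for every such $\Phi$: the long-run average long position is at most $1/2$. At zero or small interest, an integral test decides which paths between two positive constants can occur outside a terminal window. At zero interest we also find the exact exponential growth rates of the largest initial position and the largest equilibrium value.

Second, skewness preference removes the bound. At zero or small interest, and for any skewness preference parameter $\phi_0>0$, every positive continuous path can occur outside a fixed terminal window. The same is true at all nonnegative interest rates exactly when $16\phi_0\ge\gamma_0^2$, where $\gamma_0$ is the risk aversion coefficient. The baseline parameters of \cite{Kang} satisfy this inequality. For such investors, no bound on long-horizon leverage can hold for all homothetic $\Phi$.

Third, for the function $\Phi$ of \cite{Pun,Kang}, at zero interest and without skewness preference, we reduce the nonlinear equilibrium equation to a linear oscillator. The long-horizon position turns out to be nondecreasing in ambiguity aversion, and it approaches the bound $1/2$.

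Section 2 states the model, and Section 3 characterizes its proportional equilibria. Section 4 contains the bounds and constructions. Section 5 gives the closed-form solution, and Section 6 concludes. The proofs are in the appendices and do not rely on the existence or verification theorems of \cite{Pun,Kang}.

\section{Problem formulation}
Let $B$ be an $M$-dimensional Brownian motion under a reference measure $\PP$. For a problem starting at time $t$, all processes are progressively measurable for the augmented filtration generated by the increments of $B$ after $t$.

\subsection{Model assumptions}
The interest rate is a constant $r\ge0$. The $M$ risky assets have a constant excess return vector $\beta\ne0$ and a constant invertible volatility matrix $\sigma$. Given a horizon $T$, put
\[
\lambda=\sigma^{-1}\beta,\qquad \Theta=|\lambda|^2,\qquad \rho=r/\Theta,\qquad \tau=\Theta(T-t).
\]
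Thus $\tau$ is the normalized remaining time. A dot denotes $\mathrm{d}/\mathrm{d}\tau$.

If the amounts $u_t$ are held in the risky assets and wealth is $W_t$, the exposure is $\alpha_t=\sigma^\top u_t/W_t$. The Kelly portfolio has exposure $\lambda$. When $\alpha=p\lambda$, we call $p$ the \emph{Kelly fraction}. Nature chooses a process $q$, which defines by Girsanov's theorem a measure $\Q$ with Brownian motion $B^\Q=B-\int q\dd s$. We take $\alpha$ and $q$ bounded, with no common bound imposed. Wealth then stays positive and satisfies
\[
\mathrm{d}W_s=W_s\big[r+\alpha_s^\top(\lambda+q_s)\big]\dd s+W_s\alpha_s^\top\dd B^\Q_s,\qquad W_t=w>0 .
\]

\subsection{Ambiguity-averse investor with a homothetic penalty}
Fix $\gamma_0>0$ and $\phi_0\ge0$. The criterion of \cite[Section 4]{Kang} is
\begin{equation}\label{J}
J(t,w;\alpha,q)=\E^\Q[W_T]-\frac{\gamma_0}{2w}\mathrm{Var}^\Q[W_T]+\frac{\phi_0}{3w^2}\mathrm{Skew}^\Q[W_T]
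+\E^\Q\int_t^T\frac{|q_s|^2}{2\xi\Phi(s,W_s)}\dd s,
\end{equation}
where $\mathrm{Skew}$ is the third central moment and $\xi>0$ is the ambiguity aversion parameter. The investor maximizes and nature minimizes. The criterion is homogeneous in wealth when $\Phi$ is inversely proportional to wealth, so we write
\[
\xi\Phi(t,w)=k(\tau)/w .
\]
A continuous function $k:[0,\infty)\to(0,\infty)$ is called an \emph{ambiguity schedule}. Since it is indexed by remaining time, one schedule defines a problem for every $T$.

\section{Robust equilibrium investment strategy}
A \emph{proportional control-measure strategy} is a pair of continuous functions $\alpha^*:[0,T]\to\R^M$ and $q^*:[0,T]\times\R^M\to\R^M$. Here $q^*(t,\alpha)$ is nature's reply to the exposure $\alpha$. For a process $\alpha$, write $q^*[\alpha]_s=q^*(s,\alpha_s)$. Let $J^\varepsilon(\alpha,q)$ be the value of \eqref{J} when $(\alpha,q)$ is used on $[t,t+\varepsilon)$ and $(\alpha^*,q^*[\alpha^*])$ is used afterwards. We use the equilibrium notion of \cite{Pun} and \cite[Definition 3.2]{Kang}, with bounded deviations.

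\begin{defn}
The pair $(\alpha^*,q^*)$ is a proportional equilibrium if, for all $t<T$, $w>0$ and all bounded processes $\alpha,q$,
\[
\text{\rm(i)}\ \ \liminf_{\varepsilon\downarrow0}\frac{J^\varepsilon(\alpha,q)-J^\varepsilon(\alpha,q^*[\alpha])}{\varepsilon}\ge0,
\qquad
\text{\rm(ii)}\ \ \limsup_{\varepsilon\downarrow0}\frac{J^\varepsilon(\alpha,q^*[\alpha])-J^\varepsilon(\alpha^*,q^*[\alpha^*])}{\varepsilon}\le0 .
\]
\end{defn}

For any proportional pair, let $\bar q=q^*[\alpha^*]$ and define its coefficients
\begin{equation}\label{coef}
g(t)=e^{\int_t^T[r+\alpha^{*\top}(\lambda+\bar q)]\dd s},\qquad v(t)=e^{\int_t^T|\alpha^*|^2\dd s},\qquad
h(t)=g(t)+\int_t^T\frac{g(t)}{g(s)}\frac{|\bar q_s|^2}{2k(\Theta(T-s))}\dd s .
\end{equation}
The first three moments of $W_T/w$ are $g$, $g^2v$ and $g^3v^3$, and $hw$ is the mean plus the penalty. The value of the pair is therefore $Uw$, where
\[
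U=h-\frac{\gamma_0}{2}g^2(v-1)+\frac{\phi_0}{3}g^3(v-1)^2(v+2).
\]
We also need
\[
N=h-\gamma_0g^2(v-1)+\phi_0g^3(v-1)^2(v+2),\qquad D=\gamma_0g^2v-2\phi_0g^3v(v^2-1).
\]
These are the weights that the current self gives to drift and to variance. In the notation of \cite{Kang}, $N=\delta_1$ and $D=\delta_3=-w\delta_2$. The next lemma gives the first-order conditions of \cite{Pun,Kang} in necessary and sufficient form.

\begin{lemma}\label{foc}
A proportional pair is an equilibrium if and only if, for all $t\in[0,T]$ and $\alpha\in\R^M$,
\[
q^*(t,\alpha)=-kN\alpha,\qquad D+kN^2\ge0,\qquad (D+kN^2)\,\alpha^*(t)=N\lambda .
\]
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

Unless $N=D=0$, these conditions force $D+kN^2>0$. Then $\alpha^*=p\lambda$ and $\bar q=-\eta\lambda$, and the coefficients, as functions of $\tau$, solve
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\dot g=(\rho+b)g,\qquad \dot v=p^2v,\qquad \dot h=(\rho+b)h+\tfrac12\eta Np,\\
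&p=\frac{N}{D+kN^2},\qquad \eta=kNp,\qquad b=p(1-\eta).
\end{aligned}\right.
\end{equation}
The initial state is $g=v=h=1$ at $\tau=0$. Direct calculation gives
\begin{equation}\label{ident}
Dp=N(1-\eta),\qquad \eta Np=\eta^2/k\ge0,\qquad \dot U=(\rho+p/2)N .
\end{equation}
Where $D\ge0$ we have $0\le\eta\le1$ and $|b|\le|p|$. Where $D>0$ we also have $|p|\le|N|/D$.

\begin{defn}
A schedule $k$ supports a path $p\in C[0,\infty)$ if, for every $T$, there is exactly one proportional equilibrium and its exposure is $p(\Theta(T-t))\lambda$. A path $\bar p$ is attainable if some schedule supports a path that equals $\bar p$ for all large $\tau$, that is, outside a terminal window whose length does not depend on $T$.
\end{defn}

To construct schedules, we prescribe $p$ and eliminate $k$ from \eqref{sys}. This gives
\begin{equation}\label{inv}
\dot g=\Big(\rho+\frac{p^2D}{N}\Big)g,\qquad \dot v=p^2v,\qquad \dot h=\Big(\rho+\frac{p^2D}{N}\Big)h+\frac p2(N-pD).
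\end{equation}

\begin{lemma}\label{support}
{\rm(i)} If \eqref{sys} has a solution on $[0,\infty)$ with $D+kN^2>0$, then $k$ supports the corresponding $p$.

{\rm(ii)} Let $p$ be positive and continuous on an interval. A solution of \eqref{inv} on that interval with $N>0$ and $N>pD$ solves \eqref{sys} for the positive continuous function $k=(N-pD)/(pN^2)$, and $D+kN^2=N/p>0$.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\section{Attainable investment strategies}
\subsection{Investor without skewness preference}
Write $p_+=\max(p,0)$ and $L=\log\big(1+\frac{2}{5\gamma_0}\big)$.

\begin{thm}\label{barrier}
Let $\phi_0=0$. Every schedule $k$ supports a path $p=p_k$, and for all $\tau\ge0$,
\begin{equation}\label{half}
\int_0^\tau p_+^2\dd s\le\frac12\int_0^\tau p_+\dd s+L,\qquad\quad \int_0^\tau p_+\dd s\le\frac\tau2+2L .
\end{equation}
\end{thm}
\begin{proof} See Appendix B. \end{proof}

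The constant $1/2$ has a simple origin. The penalty in \eqref{J} is proportional to future wealth, so it adds to $N$ but not to $D$. When $r=0$ and $N/D$ is large, holding the fraction $p$ makes $N$ grow at about the rate $p/2$ and $D$ at about the rate $p^2$. A long position requires $p<N/D$, so it cannot be maintained if $p^2>p/2$.

For the converse we use the small-interest condition
\begin{equation}\label{small}
8\rho\,(1+\gamma_0)(2+\gamma_0)(1+2\gamma_0)<1,
\end{equation}
which always holds when $r=0$. Put
\[
p_0=\frac1{2(2+\gamma_0)(1+2\gamma_0)},\qquad \delta=\frac{p_0}4-\rho(1+\gamma_0).
\]
Condition \eqref{small} says that $\delta>0$. A small constant position near the horizon then makes $N$ large.

\begin{lemma}\label{build}
Let $\phi_0\ge0$ and assume \eqref{small}. The solution of \eqref{inv} with $p\equiv p_0$, started at $(1,1,1)$, exists up to and including the first zero of $D$, or for all $\tau$ if there is none. On that interval, $g\ge1$ and $N\ge e^{\delta\tau}g^2v>p_0D$.
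\end{lemma}
\begin{proof} See Appendix C. \end{proof}

\begin{thm}\label{test}
Let $\phi_0=0$, and let $\bar p\in C[0,\infty)$ satisfy $0<\inf\bar p\le\sup\bar p<\infty$. If $\bar p$ is attainable, then
\begin{equation}\label{int}
\int_0^\infty\exp\Big(\int_0^\tau\big(\rho+\bar p^{\,2}-\bar p/2\big)\dd s\Big)\dd\tau<\infty .
\end{equation}
Under \eqref{small} the converse also holds. In particular, under \eqref{small}, a constant $c>0$ is attainable if and only if $c^2-c/2+\rho<0$.
\end{thm}
\begin{proof} See Appendix C. \end{proof}

If $\rho\ge1/16$, then \eqref{int} fails for every $\bar p$. As $\gamma_0\downarrow0$, condition \eqref{small} approaches the complementary condition $\rho<1/16$.

\begin{cor}\label{rates}
Let $\phi_0=r=0$, and let $U_k$ be the equilibrium value per unit of wealth under $k$. For every $\gamma_0>0$, with suprema taken over all schedules,
\[
\lim_{\tau\to\infty}\sup_k\frac1\tau\int_0^\tau p_k\dd s=\frac12,\qquad
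\lim_{\tau\to\infty}\frac1\tau\log\sup_kp_k(\tau)=\frac1{16},\qquad
\lim_{\tau\to\infty}\frac1\tau\log\sup_kU_k(\tau)=\frac14 .
\]
\end{cor}
\begin{proof} See Appendix C. \end{proof}

For comparison, the ambiguity-neutral investor in the same market has $p(\tau)\to0$ and $U(\tau)\to e/2$, by Theorem \ref{closed} below.

\subsection{Investor with skewness preference}
When $\phi_0>0$, the weight $D$ can become negative. The constraint $N>pD$ is then satisfied by every positive $p$, as long as $N>0$. The next theorem rests on the fact that this regime can be reached and is never left.

\begin{thm}\label{all}
Let $\phi_0>0$, and assume either \eqref{small} or $16\phi_0\ge\gamma_0^2$. There is $\tau_*<\infty$, depending only on $(\rho,\gamma_0,\phi_0)$, with the following property. For every continuous $\bar p:[0,\infty)\to(0,\infty)$, some schedule $k$ supports a path equal to $\bar p$ on $[\tau_*,\infty)$. If $\inf\bar p>0$, then $k$ can be chosen bounded, with $k(\tau)\to0$ exponentially as $\tau\to\infty$.
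\end{thm}
\begin{proof} See Appendix D. \end{proof}

The path $\bar p$ may be unbounded. The constant $16$ cannot be improved.

\begin{thm}\label{none}
Let $0<16\phi_0<\gamma_0^2$. There is $\rho_0=\rho_0(\gamma_0,\phi_0)$ such that, for every $\rho\ge\rho_0$ and every schedule $k$, no proportional equilibrium exists once $T$ is large enough (depending on the market and on $k$). In particular, no path is attainable when $\rho\ge\rho_0$.
\end{thm}
\begin{proof} See Appendix E. \end{proof}

\begin{remark}
The baseline parameters of \cite{Kang} are $\gamma_0=2$, $\phi_0=1/2$ and $\rho=5/16$. For these values every positive continuous path is attainable. If $\phi_0$ is replaced by $0$, no path lying between two positive constants is attainable.
\end{remark}

\begin{remark}
Outside the terminal window, the equilibria of Theorem \ref{all} have $D\le0$ and $\eta\ge1$. The investor's local problem is strictly concave only because nature reacts to her exposure. The order of moves in \cite{Pun,Kang} is therefore essential here. The particular $\Phi$ used in those papers is positive only when $D>0$, so it never reaches this regime.
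\end{remark}

\section{Closed-form solution under a special case}
The choice $\Phi=-\delta_2/\delta_1^2$ of \cite{Pun,Kang} corresponds to $k=\xi D/N^2$. It gives $\eta=\xi/(1+\xi)$ and $p=N/((1+\xi)D)$, and \eqref{sys} becomes the system derived in \cite[Section 4]{Kang}. Setting $\xi=0$ in this system gives the ambiguity-neutral strategy of \cite{BMZ,Mu}.

We solve it by using $\log g$ as the clock. A time change is also used in \cite{Guan}, where it reduces a different equilibrium system to a Riccati equation.

\begin{thm}\label{closed}
Let $\phi_0=r=0$, $\xi\ge0$ and $k=\xi D/N^2$. Then \eqref{sys} has a global solution with $N,D>0$. Let $x(y)$ solve
\begin{equation}\label{osc}
x''+\Big(2-\frac\xi2\Big)x'+x=0,\qquad x(0)=0,\quad x'(0)=\frac1{\gamma_0},
\end{equation}
and let $y_\infty\in(0,\infty]$ be the first positive zero of $x'$, with $y_\infty=\infty$ if there is none. The solution is parametrized by $y\in[0,y_\infty)$ as
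\begin{equation}\label{param}
\tau=(1+\xi)^2\int_0^y\frac{1+x}{x'}\dd s,\qquad p=\frac{x'}{(1+\xi)(1+x)},\qquad U=\gamma_0e^{2y}\Big(x'+\frac x2\Big).
\end{equation}
As $\tau\to\infty$, the following limits hold for every $\gamma_0>0$.
\begin{itemize}
\item[\rm(i)] If $\xi<8$, write $\xi=4(1-\cos\omega)$ with $\omega\in[0,\pi)$. Then $p\to0$ and
\[
U\to\frac12\exp\Big(\frac{(2-\cos\omega)\,\omega}{\sin\omega}\Big),
\]
where $\omega/\sin\omega=1$ at $\omega=0$. This limit increases strictly from $e/2$ to $\infty$ with $\xi$.
\item[\rm(ii)] If $\xi\ge8$, then $U\to\infty$ and
\[
p\to\frac{\xi-4+\sqrt{\xi(\xi-8)}}{4(1+\xi)} .
\]
This limit increases strictly from $1/9$ to $1/2$ with $\xi$.
\end{itemize}
\end{thm}
\begin{proof} See Appendix F. \end{proof}

Some values of these limits are as follows, with decimals rounded.
\[
\begin{array}{c|ccccccc}
\xi&0&2&4&6&8&9&18\\\hline
\lim p&0&0&0&0&1/9&1/5&0.36\\
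\lim U&1.36&3.07&11.57&211&\infty&\infty&\infty
\end{array}
\]
As $\xi\to\infty$, this family approaches the bound of Theorem \ref{barrier}. The reversal of the usual effect of $\xi$ persists for small positive interest and skewness preference.

\begin{cor}\label{reverse}
Let $\gamma_0>0$, $0\le\xi_1<\xi_2$ and $\xi_2\ge8$. For every sufficiently large $\Theta T$ there is $\varepsilon>0$ such that the following holds whenever $\rho,\phi_0\in[0,\varepsilon)$. For $i=1,2$, system \eqref{sys} with $k=\xi_iD/N^2$ has a solution on $[0,\Theta T]$ with $N,D>0$, and the initial position is strictly larger for $\xi_2$ than for $\xi_1$.
\end{cor}
\begin{proof} See Appendix F. \end{proof}

Thus the decrease in $\xi$ that \cite{Kang} observes numerically, at $\Theta T=0.8$, does not extend to all parameters. As in that paper, $\Phi$ is recomputed for each $\xi$ in this comparison.

\begin{remark}
The equilibrium value is not a guaranteed value. In case {\rm(ii)} of Theorem \ref{closed}, evaluate the same investment strategy under $\PP$, which nature could choose at no cost. With $G=\E^\PP[W_T]/w$, the criterion per unit of wealth is
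\[
G-\frac{\gamma_0}2G^2(v-1)\le\frac1{2\gamma_0(v-1)}\to0,
\]
whereas $U\to\infty$. Nature minimizes only against instantaneous deviations. This quantifies a reservation of Li et al.\ \cite{Li} about treating nature as a time-consistent player.
\end{remark}

\section{Conclusions}
For proportional equilibria in a Black--Scholes market with nonnegative interest and homothetic penalties, we have shown the following. (i) Without skewness preference, the long-run average long position is at most half of the Kelly portfolio, and this is sharp at zero interest. (ii) With skewness preference, every positive continuous path is attainable if interest is small or $16\phi_0\ge\gamma_0^2$, and the latter condition is necessary for this to hold at all interest rates. (iii) Even for the penalty of \cite{Pun,Kang}, more ambiguity aversion can mean more investment at long horizons.

We have not classified the attainable paths when \eqref{small} fails and either $\phi_0=0$ and $\rho<1/16$, or $0<16\phi_0<\gamma_0^2$ and $\rho<\rho_0$. Equilibria that are not proportional to wealth, and markets with random coefficients, are also outside the scope of the proofs.

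\section*{Appendices}
\appendix

\section{Proofs of Lemmas \ref{foc} and \ref{support}}
\begin{proof}[Proof of Lemma \ref{foc}]
Fix $t<T$ and bounded $\alpha,q$, and put $\mu_j=\E^\Q[(W_{t+\varepsilon}/w)^j]$. After $t+\varepsilon$ the controls are deterministic, so under $\Q$ the later returns are independent of $W_{t+\varepsilon}$. Hence
\[
\frac{J^\varepsilon(\alpha,q)}w=\Psi(\mu_1,\mu_2,\mu_3)+\E^\Q\int_t^{t+\varepsilon}\frac{|q_s|^2W_s}{2kw}\dd s,
\]
where, with $g,v,h$ evaluated at $t+\varepsilon$,
\[
\Psi(\mu)=h\mu_1-\frac{\gamma_0}2g^2(v\mu_2-\mu_1^2)+\frac{\phi_0}3g^3(v^3\mu_3-3v\mu_1\mu_2+2\mu_1^3).
\]
At $\mu=(1,1,1)$ we have $\Psi=U$, $\sum_jj\,\partial_j\Psi=N$ and $\sum_jj(j-1)\partial_j\Psi=-D$.

Since $\alpha$ and $q$ are bounded, $\E^\Q|(W_s/w)^j-1|=O(\sqrt\varepsilon)$ uniformly on $[t,t+\varepsilon]$. The density of $\Q$ up to time $t+\varepsilon$ is $1+O(\sqrt\varepsilon)$ in $L^1(\PP)$. It\^o's formula therefore gives
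\[
\mu_j=1+\E^\PP\int_t^{t+\varepsilon}\Big[j\big(r+\alpha_s^\top(\lambda+q_s)\big)+\frac{j(j-1)}2|\alpha_s|^2\Big]\dd s+O(\varepsilon^{3/2}).
\]
Expanding $\Psi$, we obtain
\begin{equation}\label{exp}
\frac{J^\varepsilon(\alpha,q)}w=U|_{t+\varepsilon}+\E^\PP\int_t^{t+\varepsilon}H(\alpha_s,q_s)\dd s+o(\varepsilon),
\end{equation}
where, with $N,D,k$ evaluated at time $t$,
\begin{align*}
H(\alpha,q)&=N\big(r+\alpha^\top(\lambda+q)\big)-\frac D2|\alpha|^2+\frac{|q|^2}{2k}\\
&=rN+N\alpha^\top\lambda-\frac{D+kN^2}2|\alpha|^2+\frac{|q+kN\alpha|^2}{2k}.
\end{align*}

Take constant deviations in \eqref{exp}. Condition (i) forces $q^*(t,\alpha)$ to minimize $H(\alpha,\cdot)$. Condition (ii) then forces $\alpha^*(t)$ to maximize $N\alpha^\top\lambda-\frac12(D+kN^2)|\alpha|^2$. These are the stated conditions for $t<T$, and they extend to $t=T$ by continuity.

Conversely, assume the stated conditions. By continuity, replacing $q^*(s,\cdot)$ and $\alpha^*(s)$ by $q^*(t,\cdot)$ and $\alpha^*(t)$ changes the integral in \eqref{exp} by $o(\varepsilon)$. Then (i) and (ii) follow from the pointwise inequalities for $H$.
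\end{proof}

\begin{proof}[Proof of Lemma \ref{support}]
(i) Set $\alpha^*=p\lambda$ and $q^*(t,\alpha)=-kN\alpha$. With $p$ and $\eta$ regarded as given and $\eta Np$ written as $\eta^2/k$, the differential equations in \eqref{sys} are linear, and their solution is \eqref{coef}. So the pair is an equilibrium by Lemma \ref{foc}.

The coefficients of any other proportional equilibrium solve \eqref{sys} until the first $\tau$ at which $N=D=0$. The system is locally Lipschitz in the state where $D+kN^2>0$, so they agree with the given solution until then. By continuity, there is no such $\tau$.

(ii) The definition of $k$ gives $D+kN^2=N/p$. Hence $\eta=1-pD/N$ and $b=p^2D/N$, and \eqref{sys} becomes \eqref{inv}.
\end{proof}

\section{Proof of Theorem \ref{barrier}}
\begin{proof}
Step 1. We prove global existence. Here $D=\gamma_0g^2v>0$. Put
\[
a=h/D>0,\qquad f=N/D=a-1+1/v .
\]
Then $p=(1-\eta)f$ with $0\le\eta<1$, so $p$ has the sign of $f$ and $|b|\le|p|\le|f|\le1+a$. From \eqref{sys},
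\begin{equation}\label{adot}
\dot a=-(\rho+b+p^2)a+\tfrac12(fp-p^2).
\end{equation}
Therefore $\dot a\le(\frac32|p|-p^2)a+\frac12(|p|-p^2)\le\frac9{16}a+\frac18$. On bounded intervals this bounds $a$ and $p$, and hence $g$, $1/g$, $v$, $h$ and $1/D$. The solution is global, and Lemma \ref{support}(i) applies.

Step 2. We prove \eqref{half}. Where $f>0$ we have $b=p^2/f$. Substituting $a=f+1-1/v$ in \eqref{adot} and using $\dot f=\dot a-p^2/v$ gives
\begin{equation}\label{fdot}
\dot f=\Big(\frac p2-p^2-\rho\Big)f-\frac52p^2-\Big(1-\frac1v\Big)\Big(\rho+\frac{p^2}f\Big).
\end{equation}
In particular, $\dot f\le(p/2-p^2)(f+5/2)$ there. On the set $\{f\le0\}$, both $p_+$ and the derivative of $f_+$ vanish almost everywhere. Thus
\[
\frac{\mathrm d}{\mathrm d\tau}\log\Big(f_++\frac52\Big)\le\frac{p_+}2-p_+^2\qquad\text{a.e.}
\]
Integrating from $f(0)=1/\gamma_0$ gives the first inequality. The second follows from it because $p_+^2-p_+/2\ge p_+/2-1/4$.
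\end{proof}

\section{Proofs of Lemma \ref{build}, Theorem \ref{test} and Corollary \ref{rates}}
\begin{proof}[Proof of Lemma \ref{build}]
Put $D_0=\gamma_0g^2v$, $a=h/D_0$ and $F=a-1+1/v$. Then $N\ge FD_0$ and $D\le D_0$. While $F>0$ and $D\ge0$, we have $a>0$ and $D/N\le1/F$, so
\[
\dot a=-\Big(\rho+\frac{p_0^2D}N+p_0^2\Big)a+\frac{p_0(N-p_0D)}{2D_0}
\ge-\Big(\rho+\frac{p_0^2}F+p_0^2\Big)a+\frac{p_0F-p_0^2}2 .
\]
Hence $\dot F$ is at least the right side of \eqref{fdot} with $(f,p)$ replaced by $(F,p_0)$. Whenever $F\ge1/\gamma_0$, it follows that
\[
\frac{\dot F}F\ge\frac{p_0}2-p_0^2\Big(1+\frac52\gamma_0+\gamma_0^2\Big)-\rho(1+\gamma_0)=\delta>0 .
\]
Since $F(0)=1/\gamma_0$, we get $F\ge e^{\delta\tau}/\gamma_0$. This gives $N\ge e^{\delta\tau}g^2v$, which exceeds $p_0D$ because $p_0\gamma_0<1$.

Consequently $0\le\dot g/g\le\rho+p_0$ and $N\ge1$. Also $v=e^{p_0^2\tau}$, and the equation for $h$ has linear growth. So the solution can neither explode nor reach $N=0$ while $D\ge0$.
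\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Step 1. Necessity. Suppose that a supported path $p$ equals $\bar p$ on $[\tau_0,\infty)$, and put
\begin{equation}\label{Edef}
E(\tau)=\exp\int_{\tau_0}^\tau\big(\rho+p^2-p/2\big)\dd s .
\end{equation}
On that interval $f>0$, and \eqref{fdot} gives $\frac{\mathrm d}{\mathrm d\tau}(Ef)\le-\frac52p^2E$. Hence $\int_{\tau_0}^\infty p^2E\dd\tau\le\frac25f(\tau_0)$. Since $\inf\bar p>0$, this implies \eqref{int}.

Step 2. Sufficiency. Let $\bar E$ be the outer integrand in \eqref{int}, and put $S(\tau)=\int_\tau^\infty\bar E\dd s$ and $R=S/\bar E$. Since $1/R=-\dot S/S$ and $S\to0$, we have $\int_0^\infty R^{-1}\dd\tau=\infty$. Therefore
\begin{equation}\label{liminf}
\liminf_{\tau\to\infty}e^{-\delta\tau}R(\tau)=0 .
\end{equation}

For a $\tau_0$ to be chosen, let $p=p_0$ on $[0,\tau_0]$ and $p=\bar p$ on $[\tau_0+1,\infty)$, with affine interpolation in between. Put $\bar c=\max(p_0,\sup\bar p)$ and define $E$ by \eqref{Edef}. The constants $C$ below do not depend on $\tau_0$. On $[\tau_0,\infty)$ we have $E\le C\bar E/\bar E(\tau_0)$ and $|\dot E|\le CE$. Thus
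\[
\int_{\tau_0}^\infty E\dd\tau\le CR(\tau_0),\qquad \sup_{\tau\ge\tau_0}E\le\int_{\tau_0}^\infty|\dot E|\dd\tau\le CR(\tau_0).
\]

Solve \eqref{inv} with this $p$. Lemma \ref{build} gives $f(\tau_0)\ge e^{\delta\tau_0}/\gamma_0$. After $\tau_0$, and as long as $f>\bar c$, equation \eqref{fdot} holds by Lemma \ref{support}(ii). It gives $\frac{\mathrm d}{\mathrm d\tau}(Ef)\ge-CE$, so $Ef\ge f(\tau_0)-CR(\tau_0)$. By \eqref{liminf}, we can choose $\tau_0$ with $f(\tau_0)>\bar c$ and with $R(\tau_0)/f(\tau_0)$ so small that these estimates yield
\begin{equation}\label{lower}
Ef\ge f(\tau_0)/2\qquad\text{and}\qquad f\ge2\bar c .
\end{equation}
Hence $f$ never falls to $\bar c$, and $N>pD>0$ throughout. As $0<p^2D/N<\bar c$ and the equation for $h$ has linear growth, the solution is global. Lemma \ref{support} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
When $\rho=0$, states with $N=0$ are rest points of \eqref{sys}. So $N$, $f$ and $p$ stay positive, and $g\ge1$.

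For the upper bounds, the first is \eqref{half}. Equation \eqref{fdot} gives $\dot f\le f/16$, so $p\le f\le e^{\tau/16}/\gamma_0$. Since $N\le U$, \eqref{ident} and \eqref{half} give $\log U\le\frac12\int_0^\tau p\dd s\le\tau/4+L$.

For the lower bounds, apply Step 2 above to a constant $c\in(0,1/2)$. The average position tends to $c$. By \eqref{lower}, for some $C>0$ and all large $\tau$,
\[
f\ge C^{-1}e^{(c/2-c^2)\tau},\qquad v\ge C^{-1}e^{c^2\tau},\qquad U\ge N\ge\gamma_0fv\ge\gamma_0C^{-2}e^{c\tau/2}.
\]
Letting $c\uparrow1/2$ proves the first and third limits.

For the second, take $c=1/4$ and fix a large $\tau$. Change the schedule only after $\tau-\varepsilon$, keeping it positive and continuous, so that $k(\tau)=\varepsilon$. Since $|p|\le|f|$ and $0\le\eta\le1$, the vector field in \eqref{sys} is locally bounded uniformly in $k$. As $\varepsilon\downarrow0$, the new state at $\tau$ therefore tends to the old one. The new position $N/(D+\varepsilon N^2)$ tends to $f(\tau)\ge C^{-1}e^{\tau/16}$.
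\end{proof}

\section{Proof of Theorem \ref{all}}
In this appendix and the next, put
\[
\kappa=\frac{\phi_0}{\gamma_0^2},\qquad z=\frac{2\phi_0}{\gamma_0}g(v^2-1),\qquad m=\frac hg,\qquad \ell=m-\frac{v}{4\kappa(v+1)^2}.
\]
Then $D=\gamma_0g^2v(1-z)$ and
\begin{equation}\label{Nz}
\frac Ng=m+\frac{(v+2)z^2-2(v+1)z}{4\kappa(v+1)^2}=\ell+\frac{(z-1)\big((v+2)z-v\big)}{4\kappa(v+1)^2}.
\end{equation}
Along \eqref{sys}, both $v$ and $m$ are nondecreasing, since $\dot m=\eta Np/(2g)\ge0$. Along either \eqref{sys} or \eqref{inv}, wherever $N\ne0$ and $v>1$,
\begin{equation}\label{zdot}
\frac{\dot z}z=\rho+p^2\Big(\frac DN+\frac{2v^2}{v^2-1}\Big).
\end{equation}

\begin{proof}
Step 1. We construct a positive continuous $k$ on an interval $[0,\tau_0]$, independently of $\bar p$, such that \eqref{sys} has a solution there with $D+kN^2>0$, $z(\tau_0)=1$ and $N(\tau_0)>0$.

Suppose first that \eqref{small} holds, and use Lemmas \ref{build} and \ref{support}(ii). While $z\le1$ we have $g\ge1$, so $z\ge(2\phi_0/\gamma_0)(e^{2p_0^2\tau}-1)$. Thus $z$ reaches $1$ at a finite time $\tau_0$, and $N(\tau_0)>0$.

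Suppose now that \eqref{small} fails, so that $\rho>0$ and $16\kappa\ge1$. Consider the set of states
\[
\mathcal O=\{g>0,\ v\ge1,\ m\ge1,\ z\le1\}.
\]
On $\mathcal O$ we have $D\ge0$. If $D=0$, then $z=1$ and $v>1$, so
\begin{equation}\label{pos}
N/g=\ell>1-1/(16\kappa)\ge0 .
\end{equation}
Hence $D+|N|>0$ on $\mathcal O$. For a constant $K>1$, substitute $k=K/(D+|N|)$ in \eqref{sys}. Near $\mathcal O$ we have $D+kN^2>0$, and the resulting system is locally Lipschitz. With $n=|N|/(D+|N|)\in[0,1]$, on $\mathcal O$ we have
\[
|b|\le|p|=\frac n{1-n+Kn^2}\le\frac1{2\sqrt K-1}.
\]
Choose $K$ so that the last quantity is at most $\rho/2$.

While $z\le1$, the solution stays in $\mathcal O$, satisfies $\rho/2\le\dot g/g\le3\rho/2$, and does not explode, because $p$ is bounded and the equation for $h$ has linear growth. Since $p(0)>0$, the nondecreasing function $v$ exceeds $1$ for $\tau>0$. The growth of $g$ then forces $z$ to reach $1$ at a finite time $\tau_0$, and $N(\tau_0)>0$ by \eqref{pos}. Take $k(\tau)$ to be the value of $K/(D+|N|)$ along this solution.

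Step 2. We continue the solution. At $\tau_0$ we have $D=0$, $p=1/(kN)>0$ and $\ell=N/g>0$. Put $\tau_*=\tau_0+1$. Extend $p$ by $p=\bar p$ on $[\tau_*,\infty)$, with affine interpolation on $[\tau_0,\tau_*]$. Starting at $\tau_0$, take the maximal solution of \eqref{inv} in $\{g>0,\ N>0\}$.

Whenever $z=1$, we have $D=0$, and \eqref{zdot} gives $\dot z>0$. Hence $z\ge1$ and $D\le0$ throughout. It follows that $\dot m=p(N-pD)/(2g)>0$. Since $v/(v+1)^2$ decreases for $v\ge1$, the function $\ell$ increases. By \eqref{Nz}, $z\ge1$ and $D\le0$, we obtain
\[
N\ge g\,\ell(\tau_0),\qquad \frac{\gamma_0}{2\phi_0(v^2-1)}\le g\le g(\tau_0)e^{\rho(\tau-\tau_0)}.
\]
On bounded intervals $v$ is bounded, because $p$ is prescribed. So $g$, $1/g$, $1/N$ and $D$ are bounded there, and the equation for $h$ has linear growth. The solution is therefore global, with $N>0\ge pD$.

Lemma \ref{support}(ii) now defines $k$ on $[\tau_0,\infty)$. Its value at $\tau_0$ is $1/(pN)$, which agrees with Step 1. By Lemma \ref{support}(i), the resulting schedule supports $p$.

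Step 3. We prove the decay of $k$ when $\inf\bar p>0$. On $[\tau_0,\infty)$ we have $v\ge v(\tau_0)>1$, $\ell\ge\ell(\tau_0)>0$ and $\inf p>0$. With constants $C$ independent of $\tau$,
\[
\frac{|D|}g=\frac{vz(z-1)}{2\kappa(v^2-1)}\le C\frac{z^2}v,\qquad
\frac Ug=m+\frac{(v+2)z^2-3(v+1)z}{12\kappa(v+1)^2}\le m+C\frac{z^2}v .
\]
Also $m\le\ell+1/(16\kappa)\le C\ell$. If $z\le2$, then $z^2/v\le C\ell$. If $z\ge2$, the last fraction in \eqref{Nz} is at least $z^2/(64\kappa v)$. In both cases $m+z^2/v\le CN/g$. Hence $|D|\le CN$ and $U\le CN$.

At $\tau_0$ we have $U/g=m-(2v+1)/(12\kappa(v+1)^2)\ge\ell>0$. By \eqref{ident}, $U$ stays positive and $\dot U\ge pN/2\ge U/C$. So $U$, and with it $N$, grows at least exponentially. Finally, $k=1/(pN)+|D|/N^2\le C/N$.
\end{proof}

\section{Proof of Theorem \ref{none}}
\begin{proof}
Let $\rho\ge1/4$ and fix a schedule $k$. Let $[0,\tau_1)$ be the maximal interval of existence of \eqref{sys} in the region $\{g>0,\ z<1\}$, where $D>0$.

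Step 1. We show that $\tau_1<\infty$. Since $|b|\le|p|$,
\begin{equation}\label{gv}
\frac{\mathrm d}{\mathrm d\tau}\log(gv^2)=\rho+b+2p^2\ge\rho-\frac18\ge\frac\rho2 .
\end{equation}
Now $z=(2\phi_0/\gamma_0)\,gv^2(1-v^{-2})$, and $v$ is nondecreasing and exceeds $1$ for $\tau>0$. So $z$ cannot stay below $1$ forever.

Step 2. We show that $\rho\tau_1\to\infty$ as $\rho\to\infty$, uniformly in $k$. Fix $A>0$. Choose $\varepsilon>0$ so that $z\le1/2$ on the box
\[
e^{-1}\le g\le e^{A+1},\qquad 1\le v\le1+\varepsilon,\qquad 1\le m\le2 .
\]
On this box $|b|\le|p|\le|N|/D$ and $0\le\eta\le1$, so these quantities are bounded independently of $k$ and $\rho$. In the time variable $\rho\tau$, the derivatives of $\log g$, $v$ and $m$ are $1+O(1/\rho)$, $O(1/\rho)$ and $O(1/\rho)$. For large $\rho$, the solution therefore stays in the box until $\rho\tau=A$.

Step 3. Suppose that a proportional equilibrium exists for some $T$ with $\Theta T>\tau_1$. Its coefficients are continuous and agree with the above solution on $[0,\tau_1)$. By maximality, $z(\tau_1)=1$. We show that $N(\tau_1)<0$ if $\rho$ is large. All estimates in this step are uniform in $k$.

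By \eqref{gv}, $1-v(\tau_1)^{-2}\le(\gamma_0/(2\phi_0))e^{-\rho\tau_1/2}$. By Step 2, $v(\tau_1)\to1$ as $\rho\to\infty$, and $\log v(\tau_1)\le Ce^{-\rho\tau_1/2}$ for large $\rho$. The Cauchy--Schwarz inequality gives
\[
\Big(\int_0^{\tau_1}|p|\dd s\Big)^2\le\tau_1\log v(\tau_1)\le C\tau_1e^{-\rho\tau_1/2}\le C/\rho .
\]
For $0\le z\le1$, \eqref{Nz} gives $|N|/g\le m+1/(4\kappa)$. Hence $0\le\dot m\le\frac12|p|\,(m+1/(4\kappa))$, and $m(\tau_1)\to1$ by Gronwall's inequality. Consequently
\[
\frac{N(\tau_1)}{g(\tau_1)}=\ell(\tau_1)\to1-\frac1{16\kappa}<0 .
\]
This determines $\rho_0\ge1/4$ such that $N(\tau_1)<0$ whenever $\rho\ge\rho_0$.

Step 4. We bound $T$. After $\tau_1$, and while $N<0$, the equilibrium solves \eqref{sys}. By \eqref{zdot}, $\dot z>0$ whenever $z=1$, so $z\ge1$. Then $D/N\ge0$, and \eqref{zdot} gives $z\ge e^{\rho(\tau-\tau_1)}$.

At a first zero of $N$ after $\tau_1$ we would thus have $D+kN^2=D<0$, contrary to Lemma \ref{foc}. So $N<0$ on all of $[\tau_1,\Theta T]$. But \eqref{Nz} shows that $N>0$ when $z\ge2$. Therefore $\Theta T<\tau_1+\rho^{-1}\log2$, and the right side does not depend on $T$.
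\end{proof}

\section{Proofs of Theorem \ref{closed} and Corollary \ref{reverse}}
\begin{proof}[Proof of Theorem \ref{closed}]
Put $\theta=(1+\xi)^{-2}$ and $f=N/D$. Substituting $p=f/(1+\xi)$ in \eqref{sys} and \eqref{fdot} gives
\[
\dot g=\theta fg,\qquad \dot v=\theta f^2v,\qquad \dot f=\theta f\Big[\frac\xi2f-(1+f)^2+\frac1v\Big].
\]
The bracket is negative for large $f$, and $f=0$ is invariant. So $f$ stays positive and bounded, and the solution is global.

The function $y=\log g$ is strictly increasing. Regard $x=v-1$ as a function of $y$. Then $x'=fv>0$ and
\[
x''=v\Big[\frac\xi2f-(1+f)^2+\frac1v\Big]+f^2v=\Big(\frac\xi2-2\Big)x'-x,
\]
which is \eqref{osc}. The formulas \eqref{param} follow from $f=x'/(1+x)$, $\dot y=\theta f$ and $U=fD+\frac{\gamma_0}2g^2x$. The integral in \eqref{param} is finite for $y<y_\infty$, while $\tau$ ranges over $[0,\infty)$ and $x'$ stays positive. Hence $y\uparrow y_\infty$ as $\tau\to\infty$.

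(i) Here $2-\xi/2=2\cos\omega$, and
\[
x=\frac{e^{-y\cos\omega}\sin(y\sin\omega)}{\gamma_0\sin\omega},\qquad
x'=\frac{e^{-y\cos\omega}\sin(\omega-y\sin\omega)}{\gamma_0\sin\omega}.
\]
For $\omega=0$ the solution is $x=ye^{-y}/\gamma_0$. Thus $y_\infty=\omega/\sin\omega$ and $x(y_\infty)=e^{-y_\infty\cos\omega}/\gamma_0$, which gives both limits. Monotonicity holds because $2-\cos\omega$ and $\omega/\sin\omega$ are positive and strictly increasing on $[0,\pi)$.

(ii) The characteristic roots of \eqref{osc} are $\nu$ and $1/\nu$, where $\nu=\frac14\big(\xi-4+\sqrt{\xi(\xi-8)}\big)\ge1$. Then
\[
x=\frac{e^{\nu y}-e^{y/\nu}}{\gamma_0(\nu-1/\nu)}\quad\text{if }\xi>8,\qquad x=\frac{ye^y}{\gamma_0}\quad\text{if }\xi=8 .
\]
Hence $y_\infty=\infty$, $U\to\infty$ and $f\to\nu$. Since $\xi=2(1+\nu)^2/\nu$, the limiting position is
\[
\frac{\nu}{1+\xi}=\frac1{2+5/\nu+2/\nu^2}.
\]
As $\xi$ increases from $8$ to $\infty$, $\nu$ increases from $1$ to $\infty$, and this expression increases from $1/9$ to $1/2$.
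\end{proof}

\begin{proof}[Proof of Corollary \ref{reverse}]
For $\rho=\phi_0=0$, Theorem \ref{closed} gives the strict inequality for all large $\Theta T$. Fix such a value. System \eqref{sys} with $k=\xi_iD/N^2$ is smooth in the state and in $(\rho,\phi_0)$ on $\{N>0,\ D>0\}$. By continuous dependence on parameters over $[0,\Theta T]$, existence, the positivity of $N$ and $D$, and the strict inequality all persist for small $\rho$ and $\phi_0$.
\end{proof}

\end{document}
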